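\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\Large\bf Dimension-Free Lagged Filtering of Unobserved Coordinates\\[4pt]
in Locally Observable Diffusions, Including Lorenz 96}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider filtering for $d$ interacting diffusions that are observed continuously in time, in white noise, at only some sites. We assume local polynomial drift and observation functions, additive signal noise, and a uniform exponential moment bound. Under an algebraic observability condition, we prove that a lagged approximation of the filter has bias polynomially small in the lag and the discretization step, uniformly in $d$ and time, also at sites without a sensor. Errors are averaged over sites and over the lag window. The approximation may be restarted from any density with bounded logarithmic score per coordinate, provided it is weakly confined and its output is averaged over a short time. No ergodicity, forgetting, weak interaction or small noise is assumed. On lattices of any spatial dimension, a particle version attains accuracy $\alpha$ at cost $d\exp(\alpha^{-C})$ per unit time. We verify all the conditions for the stochastic Lorenz 96 model with bounded initial state, any nonzero forcing, any positive noise levels, and any set of sensors with bounded gaps.

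\medskip\noindent\textbf{Keywords}: Filtering, Lag Approximations, Observability, Lorenz 96, High-Dimensional Particle Filter.
\end{abstract}

\section{Introduction}

Let $V$ be the vertex set of a finite graph, with $|V|=d$. We are given a hidden signal $X(t)$ and an observation process $Y(t)$, both in $\mathbb{R}^V$, with
\begin{equation}\label{eq:model}
dX^v=b^v(X)\,dt+\sigma\,dW^v,\qquad dY^v=h^v(X)\,dt+d\widetilde W^v,\qquad v\in V.
\end{equation}
Here $W,\widetilde W$ are independent standard Brownian motions, independent of $X(0)$, and $Y(0)=0$. The functions $b^v,h^v$ depend on the coordinates near $v$, and $h^v=0$ if there is no sensor at $v$. We wish to compute the filter $\E[\varphi(X(t))\mid Y_{[0,t]}]$ for local functions $\varphi$, with an error that grows with neither $d$ nor $t$. In data assimilation many sites have no sensor, and estimating the state at these sites is the main purpose of the computation.

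Standard particle filters typically need exponentially many samples in $d$ \cite{snyder}. Ruzayqat et al.~\cite{lag}, building on \cite{beskos}, proposed to restart the filter a fixed lag into the past from a user-specified density $\mu$. They proved stability at polynomial cost when all but a fixed number of coordinates are independent and the model forgets exponentially fast. Their experiments include the Lorenz 96 and partially observed shallow-water models, for which these assumptions are not available. This raises the question we study: is the lagged approximation accurate, uniformly in $d$, for strongly interacting and partially observed systems?

The dimension-free results that we know of for interacting models are perturbative, or concern directly observed quantities. The block particle filter of \cite{rvh} requires weak interactions. Localized ensemble Kalman filters have been analysed for complete and accurate observations \cite{dwt} and, recently, for weakly coupled linear Gaussian models \cite{csw}. For Lorenz 96, \cite{law} proves that the signal can be tracked when two of every three sites are observed with small noise. The closest earlier work uses entropy. The inequality of \cite{coc} controls the error of a wrongly initialized filter in the observed functions $h^v$. For infinite translation-invariant systems in continuous time, \cite{rvh2} proves filter stability when every site is observed. For static problems on amenable graphs, \cite{eam} shows that local estimators are near-optimal when a small random fraction of the sites is revealed. Observability is known to give stability for all test functions in a fixed model \cite{vh}, but that theory supplies no bound uniform in $d$.

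Our idea is to work with a path drawn from the lagged target. Near the end of the window, this path and the real observations nearly solve \eqref{eq:model}. Two approximate solutions that share their observations must have nearly the same conditional moments. This can be proved one moment at a time, by local computations that do not involve $d$. The contributions are as follows.
\begin{itemize}
\item For polynomial models with bounded degree graphs and uniform exponential moments, we bound the bias of the lagged approximation, uniformly in $d$ and time, for every observable function (Theorem \ref{th:main}). The approximation is weakly confined and averaged over a short time, and the error is averaged over sites and over the window. Forgetting and spatial locality of the exact filter follow as conclusions (Corollary \ref{cor:forget}).
\item For such models on lattices of any spatial dimension, an explicit particle algorithm attains any fixed accuracy at cost linear in $d$ (Theorem \ref{th:total}).
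\item For the untruncated stochastic Lorenz 96 model with nonzero forcing, we prove the moment bound and show that a single sensor makes every polynomial observable. The results therefore hold for all sensor sets with bounded gaps, at every noise level (Theorem \ref{th:l96}).
\end{itemize}
Section \ref{sec:method} describes the method and Section \ref{sec:theory} states the theory. Section \ref{sec:ex} treats examples, and the proofs are in the Appendix.

\paragraph{Notation}
The generator of $X$ is $\cL=\sum_v(b^v\partial_v+\frac{\sigma^2}{2}\partial_v^2)$, and $U(x)=\sum_v\cosh x^v$. Relative entropy is written $\KL(\cdot\|\cdot)$. We identify a function with the operator of multiplication by it, and $[\cdot,\cdot]$ is the commutator. Constants $C$ may change between occurrences. They depend only on the constant $K$ and the depth $m$ of Section \ref{sec:theory}, and on the order of any moment involved.

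\section{A Lagged Particle Filter}\label{sec:method}

\subsection{Objective}

Fix a restart time $t_0\ge1$, integers $J\ge1$ and $\ell\ge4$, and set
\[
\Delta=1/J,\qquad L=\ell J,\qquad t_k=t_0+k\Delta,\qquad X_k=X(t_k).
\]
The window thus has duration $\ell$ and consists of $L$ steps. Let $y_k=(Y(t_{k-1}+s)-Y(t_{k-1}))_{s\le\Delta}$, and let $\bar y_k$ be the endpoint of this path. With $\cF_n=\sigma(Y_{[0,t_n]})$, the quantity to be approximated is the exact filter of \eqref{eq:model},
\[
\pi_n(\varphi)=\E[\varphi(X_n)\mid\cF_n].
\]

\subsection{The Sequence of Approximate Target Distributions}

Choose a partition of $V$ into blocks, and let $\beta$ be the fraction of sites having a neighbour in another block. The trivial partition is allowed, with $\beta=0$. Define $\hat b^v,\hat h^v$ from $b^v,h^v$ by setting all coordinates outside the block of $v$ to zero. Let $f(x,\cdot)$ be the density of $\mathcal N(x+\Delta\hat b(x),\sigma^2\Delta I)$, and let
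\[
g(x,y)=\exp\{\hat h(x)\cdot\bar y-\tfrac{\Delta}{2}|\hat h(x)|^2\}.
\]
This is the density, with respect to Wiener measure, of a Brownian motion with constant drift $\hat h(x)$. We set
\[
\epsilon=\ell^{-1}+\Delta+\beta,
\]
and suppose $\epsilon\le1$. Given a restart density $\mu$, the targets are
\begin{equation}\label{eq:target}
\widehat\pi_n(dx_{0:n})=\frac1{\gamma_n}\,\mu(x_0)\prod_{k=1}^n f(x_{k-1},x_k)\,g(x_k,y_k)\,e^{-\epsilon\Delta U(x_k)}\,dx_{0:n},\qquad n\le L,
\end{equation}
where $\gamma_n\in(0,\infty)$ normalizes. For the trivial partition, this is the lagged target of \cite{lag} for the Euler scheme, multiplied by a weak confining factor.

We allow the targets to be sampled inexactly. Let $\nu_n$ be any $\cF_n$-measurable law on $x_{0:n}$ with
\begin{equation}\label{eq:inexact}
\E\,\KL(\nu_n\|\widehat\pi_n)\le\epsilon\Delta d,
\end{equation}
for instance $\nu_n=\widehat\pi_n$. Write $\nu_n(\varphi)$ for the mean of $\varphi(x_n)$. For $1\le M\le J$, the output is the moving average over a time $\delta=M\Delta$,
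\begin{equation}\label{eq:avg}
\bar\pi_n(\varphi)=\frac1M\sum_{u=n-M+1}^n\nu_u(\varphi),\qquad 2J<n\le L.
\end{equation}

\subsection{Algorithm}

When $\mu=\mathcal N(0,I)$, the target \eqref{eq:target} is a product over blocks. The following algorithm estimates the filter for a family $(\varphi^v)_{v\in V}$ of local functions. Its use of free simulations with local weights is related to the unadapted bagged filter of \cite{bagged}.

\medskip\noindent\textbf{Algorithm 1.} For each restart time $t_0\in\{1,1+(\ell-2),1+2(\ell-2),\dots\}$:
\begin{enumerate}
\item In each block, draw $N$ independent particles from $\mathcal N(0,I)$, with unit weights.
\item For $n=1,\dots,L$, move each particle by the block's factor of $f$. Multiply its weight by the block's factor of $g(x_n,y_n)e^{-\epsilon\Delta U(x_n)}$.
\item If $\varphi^v$ depends only on the block of $v$, compute the self-normalized weighted mean of $\varphi^v$ clipped to $[-1/\epsilon,1/\epsilon]$. Otherwise use the value $0$.
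\item For $2J<n\le L$, output the average $\bar\pi_n^N(\varphi^v)$ of the last $M$ such values.
\end{enumerate}
The outputs cover all grid times after time $3$. The cost is $\mathcal O(NJd)$ arithmetic operations, function evaluations and Gaussian draws per unit time.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Observable Functions}

We use the following assumptions, for a constant $K<\infty$.
\begin{itemize}
\item[(A1)] Each site has at most $K$ neighbours, and $K^{-1}\le\sigma\le K$. Each $b^v$ and $h^v$ is a polynomial in the coordinates of $v$ and its neighbours, with degree and coefficients bounded by $K$.
\item[(A2)] The signal does not explode, and $\E\cosh X^v(t)\le K$ for all $v$ and $t$.
\item[(A3)] The density $\mu$ is determined by $Y_{[0,t_0]}$, and $\E[(-\log\mu(X(t_0)))^+]\le Kd$.
\end{itemize}
Under (A2), condition (A3) holds for $\mathcal N(0,I)$, after enlarging $K$. More generally, it holds for Gaussian forecasts whose covariance eigenvalues are bounded above and away from zero, and whose mean has expected squared norm $\mathcal O(d)$. The forecast need not be accurate.

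\begin{defn}
A family $(\varphi^v)_{v\in V}$ is \emph{observable at depth $m$} if each $\varphi^v$ is a linear combination of functions
\[
\mathsf O_j\cdots\mathsf O_1 1,\qquad 0\le j\le m,
\]
with coefficients whose absolute values sum to at most $m$. Each $\mathsf O_i$ is either $\cL$ or multiplication by some $h^w$, with $w$ at distance at most $m$ from $v$.
\end{defn}

This is a local, quantitative version of the observable space of \cite{vh}. The operators involved also generate the estimation algebra of \cite{bc}.

\subsection{Error Analysis for the Lagged Approximation}

Let $\langle\cdot\rangle$ denote the average over $v\in V$ and $2J<n\le L$.

\begin{theorem}\label{th:main}
Assume (A1--3) and \eqref{eq:inexact}. Let $(\varphi^v)$ be observable at depth $m$, and set $c=9^{-m}$. Then, for every $d$ and every $t_0\ge1$,
\[
\big\langle\E|\bar\pi_n(\varphi^v)-\pi_n(\varphi^v)|\big\rangle\le C\big(\sqrt\delta+\epsilon^c\delta^{-2}\big).
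\]
In particular, for $M=\lceil J\epsilon^{2c/5}\rceil$ the error is at most $C\epsilon^{c/5}$. The same holds if $\cF_n$ is replaced throughout by $\sigma(Y_{[0,t_n]},X_{[0,t_0-1]})$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

With the trivial partition, the theorem applies on any graph of bounded degree. Condition \eqref{eq:inexact} asks only for small relative entropy per coordinate, so a sampler for \eqref{eq:target} need not converge in total variation.

The next statement concerns exact conditional expectations. It involves no discretization, confinement or moving average, and the lag is fixed.

\begin{cor}\label{cor:forget}
Assume (A1--2), let $(\varphi^v)$ be observable at depth $m$, and let $\ell\ge5$ be an integer. For each $v$ and $t\ge\ell$, let $\mathcal H_t^v$ and $\widetilde{\mathcal H}_t^v$ be $\sigma$-fields contained in $\sigma(Y_{[0,t]},X_{[0,t-\ell]})$. Suppose both contain the increments of $Y$ over $[t-\ell,t]$ at the sites in the block of $v$. Then, for every interval $I\subset[\ell,\infty)$ of length $|I|\ge\ell$,
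\[
\frac1{|I|d}\int_I\sum_v\E\Big|\E[\varphi^v(X(t))\mid\mathcal H_t^v]-\E[\varphi^v(X(t))\mid\widetilde{\mathcal H}_t^v]\Big|\,dt\le C(\ell^{-1}+\beta)^{c/5},
\]
where the integrand is taken to be measurable in $t$.
\end{cor}

\begin{proof}
See Appendix \ref{app:total}.
\end{proof}

Thus knowledge of the entire state at time $t-\ell$ is of little use at time $t$, and so are distant sensors. In particular, the bound applies to the unmodified fixed-lag filter when $\mu$ is the law of $X(t-\ell)$ given any statistic of the earlier data.

\subsection{Total Error of the Lagged Approach}

We call the graph a \emph{lattice} if $V$ is a subset of $\mathbb Z^s$, or a discrete torus of dimension $s$, and its edges have bounded length. A bounded number of coordinates per lattice point is also allowed.

\begin{theorem}\label{th:total}
Assume (A1--2), and let $(\varphi^v)$ be observable at depth $m$. Let $B_*$ be the largest block size. If $M=\lceil J\epsilon^{2c/5}\rceil$ and $\log N\ge LB_*\epsilon^{-2}$, then in every window Algorithm 1 satisfies
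\[
\big\langle\E|\bar\pi_n^N(\varphi^v)-\pi_n(\varphi^v)|\big\rangle\le C\epsilon^{c/5}.
\]
On a lattice, any error $\alpha\in(0,1/2]$ is therefore attained at cost at most $d\exp(\alpha^{-C'})$ per unit time. The constant $C'$ depends only on $K$, $m$, $s$ and the two bounds in the definition of a lattice.
\end{theorem}

\begin{proof}
See Appendix \ref{app:total}.
\end{proof}

\section{Examples}\label{sec:ex}

Let $\mathfrak A$ be the algebra of operators generated by the identity, $\cL$ and the $h^w$. Call a polynomial $\phi$ a \emph{multiplier} if multiplication by $\phi$ belongs to $\mathfrak A$. Sums and products of multipliers are multipliers, and multipliers are observable, since $\phi=\phi\cdot1$. With $A_v=[\cL,x^v]=b^v+\sigma^2\partial_v$, direct computation gives
\begin{align}
[[\cL,\phi],\phi']&=\sigma^2\nabla\phi\cdot\nabla\phi',\label{eq:c1}\\
[A_v,A_w]&=\sigma^2(\partial_vb^w-\partial_wb^v),\label{eq:c2}\\
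[A_v,\cL]&=\sigma^2\sum_w(\partial_vb^w-\partial_wb^v)\partial_w-(\cL b^v).\label{eq:c3}
\end{align}
The curl in \eqref{eq:c2} is the matrix used in \cite{wong} to study finite-dimensional filters. Here it produces new multipliers from old ones.

\subsection{Lorenz 96 Model}

Let $V=\mathbb Z/d\mathbb Z$ with $d\ge8$, and join sites at distance at most two. Take
\[
b^v(x)=x^{v-1}(x^{v+1}-x^{v-2})-x^v+F,\qquad h^v(x)=\tau^{-1}x^v\mathbf 1_{\{v\in O\}},
\]
where $O$ is the set of sensors and $\tau$ is the observation noise level.

\begin{theorem}\label{th:l96}
Let $F\neq0$ and $\sigma,\tau>0$. Suppose that $|X^v(0)|\le K_0$ for all $v$, and that every site is within distance $G$ of $O$. Let $P$ be a polynomial, and set $\varphi^v(x)=P(x^v,\dots,x^{v+a})$. Then (A1--2) hold and $(\varphi^v)$ is observable at depth $m$, with $K$ and $m$ depending only on $F,\sigma,\tau,K_0,G$ and $P$.

Consequently, the filtering mean of $\varphi^v$ can be computed with site- and time-averaged error $\alpha\in(0,1/2]$ at cost $d\exp(\alpha^{-C'})$ per unit time, with $C'$ independent of $d$ and of time.
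\end{theorem}

\begin{proof}
See Appendix \ref{app:l96}.
\end{proof}

\begin{rem}
The observability statement needs $F\ne0$. Suppose $F=0$, $3$ divides $d$, and the sensors are at the multiples of $3$. Changing the sign of all other coordinates commutes with $\cL$ and preserves $h$. Every observable function is then invariant under this change, so $x^1$ is not observable.
\end{rem}

\subsection{A Three-Dimensional Reaction--Diffusion Model}

On a discrete three-dimensional torus with sides at least $3$, let
\[
b^v(x)=x^v-(x^v)^3+\kappa\sum_{w\sim v}(x^w-x^v),\qquad\kappa>0,
\]
with bounded initial state. Observe $x^v/\tau$ on pairs of adjacent parallel coordinate planes, the gaps between pairs being bounded. All the results of Section \ref{sec:theory} then apply to all local polynomials, for every $\kappa,\sigma,\tau>0$.

Indeed, convexity of $\cosh$ gives
\[
\cL\cosh x^v\le C-\cosh x^v+\kappa\sum_{w\sim v}(\cosh x^w-\cosh x^v),
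\]
and (A2) follows from the maximum principle. The drift has zero curl. Hence, if $x^v$ is a multiplier, so is $\cL b^v$, by \eqref{eq:c3}. Commuting twice with $A_v$ shows that $\partial_v^2\cL b^v$ is a multiplier. It equals $-6\kappa\sum_{w\sim v}x^w$ plus a polynomial in $x^v$. So two adjacent planes of multipliers give the next plane.

\subsection{Shallow-Water Model}

On a staggered grid, let $\eta^v$ be the height in cell $v$, and let $u^{vw}=-u^{wv}$ be the velocity across the face between cells $v$ and $w$. With unit mesh, the drift of $\eta^v$ is
\[
-\tfrac12\sum_{w\sim v}u^{vw}(\eta^v+\eta^w).
\]
Suppose that all heights, and no velocities, are observed. For adjacent cells, the right side of \eqref{eq:c2} is $\sigma^2u^{vw}$. Hence all local polynomials are observable, for any local polynomial momentum equation. The results of Section \ref{sec:theory} apply whenever (A2) holds, which we do not verify for this model.

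\section{Discussion}

For the models considered here, observability can replace independence and forgetting in the analysis of a lagged filter. The estimates are uniform in dimension, include the coordinates without sensors, and hold at arbitrary interaction strength.

The results have definite limits. The exponent $c$ is very small, and deteriorates as the sensors become sparser. The resulting particle numbers are not practical recommendations. The errors are averages, so exceptional sites and times are not excluded. Finally, arbitrary accuracy requires continuous observation, because the step $\Delta$ must tend to zero. If only increments over a fixed step are available, our bound retains a term $\Delta^{c/5}$. We do not know whether this term can be removed for Lorenz 96.

\appendix

\section{Technical Results}

We work under the assumptions of Theorem \ref{th:main}, with either choice of $\cF_n$. Given $\cF_n$, draw a path $Z_{n,0:n}$ from $\nu_n$. Let $\mathbb Q_n$ be the joint law of $(x_{0:n},y_{1:n})$ under the state-space model $(\mu,f,g)$, given $\cF_0$.

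For $1\le k\le n$, consider the conditional law of $(Z_{n,k},y_k)$ given $\cF_{k-1}$ and $Z_{n,0:k-1}$. Let $\kappa_{n,k}$ be its expected relative entropy with respect to the corresponding one-step kernel of $\mathbb Q_n$. The first lemma says that this is small near the end of the path. The division of a total entropy cost among the times of the window follows \cite{coc}.

\begin{lem}\label{lem:ent}
For every $1\le j\le J+1$,
\[
\frac1{L-J}\sum_{n=J+1}^L\frac1j\sum_{k=n-j+1}^n\Big(\kappa_{n,k}+\epsilon\Delta\,\E U(Z_{n,k})\Big)\le C\epsilon\Delta d.
\]
\end{lem}

\begin{proof}
We use the standard consequence of Girsanov's theorem that a Brownian motion with adapted drift $a$ has relative entropy at most $\frac12\E\int|a|^2dt$ with respect to Wiener measure.

\emph{The restart.} On $[t_0-1,t_0]$, given the past, compare $(X,Y)$ with the pair that has both drifts removed. The expected relative entropy is at most $Cd$. Let $\pi^+$ be the law of $X_0=X(t_0)$ given $X_{[0,t_0-1]}$ and $Y_{[0,t_0]}$. The chain rule and data processing give
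\[
\E\,\KL\big(\pi^+\,\|\,\mathcal N(X(t_0-1),\sigma^2I)\big)\le Cd.
\]
This Gaussian density is at most $e^{Cd}$, so (A3) gives $\E\,\KL(\pi^+\|\mu)\le Cd$. By convexity, $\E\,\KL(\pi_0\|\mu)\le Cd$.

\emph{The window.} By (A1--2), for $t\in[t_{k-1},t_k]$,
\[
\E|b(X(t))-\hat b(X_{k-1})|^2+\E|h(X(t))-\hat h(X_k)|^2\le Cd(\Delta+\beta).
\]
Let $\mathbb P_n$ be the true law of $(X_{0:n},y_{1:n})$ given $\cF_0$. Apply the Girsanov bound first to the signal, and then to the observations given the signal. This yields
\[
\E\,\KL(\mathbb P_n\|\mathbb Q_n)\le Cd\,(1+\ell(\Delta+\beta)).
\]
Let $p_n$ be the density of $y_{1:n}$ given $\cF_0$ with respect to Wiener measure. Set $r_n=\E\log(p_n/\gamma_n)$, with $r_0=0$. As a function of $y_{1:n}$, $\gamma_n$ has integral at most one, so $r_n\ge0$. Jensen's inequality under the true law of $X_{0:n}$ given $\cF_n$ gives
\begin{equation}\label{eq:regret}
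r_n\le\E\,\KL(\mathbb P_n\|\mathbb Q_n)+\epsilon\Delta\sum_{k=1}^n\E U(X_k)\le C\epsilon\ell d,\qquad n\le L.
\end{equation}

\emph{The end of the path.} The joint law of $y_{1:i}$ and an exact draw from $\widehat\pi_i$ has density
\[
\rho_i=\frac{p_i}{\gamma_i}\prod_{k=1}^ie^{-\epsilon\Delta U(x_k)}
\]
with respect to $\mathbb Q_i$. Fix $n$, and let $H_i$ be the expected relative entropy of the law of $(Z_{n,0:i},y_{1:i})$, given $\cF_0$, with respect to $\mathbb Q_i$. By \eqref{eq:inexact},
\[
0\le H_n\le r_n-\epsilon\Delta\sum_{k=1}^n\E U(Z_{n,k})+\epsilon\Delta d.
\]
In particular, all these terms are finite. Since $\mathbb Q_i(\rho_i)=1$, the variational formula for relative entropy gives
\[
H_i\ge\E\log\rho_i(Z_{n,0:i},y_{1:i})=r_i-\epsilon\Delta\sum_{k=1}^i\E U(Z_{n,k}).
\]
The chain rule says that $H_n-H_{n-j}=\sum_{k=n-j+1}^n\kappa_{n,k}$. Hence
\[
\sum_{k=n-j+1}^n\big(\kappa_{n,k}+\epsilon\Delta\,\E U(Z_{n,k})\big)\le r_n-r_{n-j}+\epsilon\Delta d.
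\]
On summing over $n$, the differences telescope to at most $j\max_n r_n$. Now use \eqref{eq:regret} and $\ell/L=\Delta$.
\end{proof}

For an array $\Phi=(\Phi^v_{n,k})$ of random variables and $1\le j\le J$, define $\|\Phi\|_{p,j}^p$ as the average of $\E|\Phi^v_{n,k}|^p$ over
\[
v\in V,\qquad J<n\le L,\qquad n-j\le k<n.
\]
Call $\Phi$ \emph{bounded} if $\|\Phi\|_{p,j}\le C$ for each $p<\infty$. Call it \emph{small} if $\|\Phi\|_{p,j}\le C\epsilon^{1/4}$ for each $1\le p<2$. In both cases the bound must be uniform in $j$.

By H\"older's inequality, the product of a small and a bounded array is small. Both properties are preserved by conditional expectation. Since the graph has bounded degree, they are also preserved by summing over sites within a bounded distance of $v$. By (A2) and Lemma \ref{lem:ent}, the arrays $X_k,X_{k+1},Z_{n,k},Z_{n,k+1}$ are bounded.

A family $\varphi=(\varphi^v)$ is \emph{local} if $\varphi^v$ is a polynomial in the coordinates within a bounded distance of $v$, with bounded degree and coefficients. For such a family define the bounded array
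\[
D_{n,k}\varphi=\E[\varphi(X_k)-\varphi(Z_{n,k})\mid\cF_k].
\]
We suppress the index $v$. Note that $D_{n,n}\varphi=\pi_n(\varphi)-\nu_n(\varphi)$.

\begin{lem}\label{lem:step}
Let $\varphi$ be local, and let $w=w(v)$ be within a bounded distance of $v$. There are small arrays $\theta,\theta'$ such that
\begin{align}
\E[D_{n,k+1}\varphi\mid\cF_k]&=D_{n,k}\varphi+\Delta\big(D_{n,k}\cL\varphi+\theta_{n,k}\big),\label{eq:drift}\\
\E[\bar y^w_{k+1}D_{n,k+1}\varphi\mid\cF_k]&=\Delta\big(D_{n,k}(h^w\varphi)+\theta'_{n,k}\big).\label{eq:cov}
\end{align}
\end{lem}

\begin{proof}
Let $S_k$ stand for either $X_k$ or $Z_{n,k}$, and put $\mathcal G_k=\cF_k\vee\sigma(S_{0:k})$. We first show that, on a possibly enlarged probability space,
\begin{equation}\label{eq:approx}
S_{k+1}=S_k+\Delta b(S_k)+\sigma\sqrt\Delta\,\xi+\Delta e,\qquad
\bar y_{k+1}=\Delta h(S_k)+\sqrt\Delta\,\zeta+\Delta e'.
\end{equation}
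Here $(\xi,\zeta)$ is standard Gaussian and independent of $\mathcal G_k$, and $e,e'$ are small.

For $S=X$, take the normalized increments of $W$ and $\widetilde W$. The coordinates of $e,e'$ are then $\mathcal O(\sqrt\Delta)$ in every $L^p$.

For $S=Z_{n,\cdot}$, set
\[
\xi'=\frac{S_{k+1}-S_k-\Delta\hat b(S_k)}{\sigma\sqrt\Delta},\qquad
\zeta'=\frac{\bar y_{k+1}-\Delta\hat h(S_{k+1})}{\sqrt\Delta}.
\]
Under $\mathbb Q_n$, this pair is standard Gaussian given the past. Talagrand's inequality \cite{tal} states that $W_2^2(\lambda,\mathcal N(0,I))\le2\KL(\lambda\|\mathcal N(0,I))$ for every law $\lambda$. Applied conditionally on $\mathcal G_k$, it gives a coupling with
\[
\E|\xi'-\xi|^2+\E|\zeta'-\zeta|^2\le2\kappa_{n,k+1}.
\]
By Lemma \ref{lem:ent}, $(\xi'-\xi)/\sqrt\Delta$ and $(\zeta'-\zeta)/\sqrt\Delta$ are small. The arrays $(\hat b-b)(S_k)$ and $(\hat h-h)(S_{k+1})$ are bounded, and vanish outside a fraction $\beta$ of the sites. They are therefore small by Cauchy--Schwarz. It follows that $e$ is small, and hence so is $S_{k+1}-S_k$. Then $h(S_{k+1})-h(S_k)$ is small, and so is $e'$. This proves \eqref{eq:approx}.

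Put $\widetilde S=S_{k+1}-\Delta e$ and $\widetilde y=\bar y_{k+1}-\Delta e'$. By \eqref{eq:approx}, both are bounded. Since $\varphi$ is a polynomial, the differences
\[
\varphi(S_{k+1})-\varphi(\widetilde S),\qquad
\bar y_{k+1}^w\varphi(S_{k+1})-\widetilde y^{\,w}\varphi(\widetilde S)
\]
are $\Delta$ times small arrays. Gaussian integration gives
\[
\E[\varphi(\widetilde S)\mid\mathcal G_k]=\varphi(S_k)+\Delta\cL\varphi(S_k)+\Delta^2R,\qquad
\E[\widetilde y^{\,w}\varphi(\widetilde S)\mid\mathcal G_k]=\Delta(h^w\varphi)(S_k)+\Delta^2R',
\]
with $R,R'$ bounded. Condition on $\cF_k$ and subtract the identities for the two choices of $S$. Since $\bar y_{k+1}$ is $\cF_{k+1}$-measurable, this gives \eqref{eq:drift} and \eqref{eq:cov}.
\end{proof}

Equations \eqref{eq:drift} and \eqref{eq:cov} identify the drift of $D\varphi$ and its covariation with the observations. If $D\varphi$ is close to zero, both must be close to zero as well. The next proof makes this precise, in the spirit of Norris's lemma \cite{norris}.

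\begin{prop}\label{prop:closure}
If $\varphi$ is observable at depth $m$, then $\|D\varphi\|_{1,J}\le C\epsilon^{9^{-m}}$.
\end{prop}

\begin{proof}
For a local family write $\eta(\varphi)=\|D\varphi\|_{1,J}$, so that $\eta(\varphi)\le C$. Let $s=i\Delta$ with $1\le i\le J$. We show that both $\psi=\cL\varphi$ and $\psi=h^w\varphi$ satisfy
\begin{equation}\label{eq:rec}
\eta(\psi)\le C\Big(\frac{\eta(\varphi)^{1/3}}s+\sqrt s+\epsilon^{1/4}\Big).
\end{equation}
The indices with $k+i\ge n$ make up a fraction $s$ of the average. They contribute at most $C\sqrt s$ by Cauchy--Schwarz. We estimate the rest, suppressing $n$. Iterating \eqref{eq:drift} for $\psi$ shows that
\begin{equation}\label{eq:cont}
\frac1i\sum_{l=k}^{k+i-1}\E[D_l\psi\mid\cF_k]-D_k\psi
\end{equation}
has averaged $L^1$ norm at most $Cs$.

For $\psi=\cL\varphi$, iterate \eqref{eq:drift} for $\varphi$:
\[
\E[D_{k+i}\varphi\mid\cF_k]-D_k\varphi=\Delta\sum_{l=k}^{k+i-1}\E[D_l\psi+\theta_l\mid\cF_k].
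\]
The left side has averaged $L^1$ norm at most $2\eta(\varphi)$. Divide by $s$ and use \eqref{eq:cont} to obtain \eqref{eq:rec}.

For $\psi=h^w\varphi$, set $T_l=Y^w(t_l)-Y^w(t_k)$. For $k\le l\le k+i$, every $L^p$ norm of $T_l$ is at most $C\sqrt s$, uniformly in the indices. Since $T_{l+1}=T_l+\bar y^w_{l+1}$, Lemma \ref{lem:step} gives
\[
\E[T_{k+i}D_{k+i}\varphi\mid\cF_k]
=\Delta\sum_{l=k}^{k+i-1}\E\big[D_l\psi+\theta'_l+T_l(D_l\cL\varphi+\theta_l)\mid\cF_k\big].
\]
The averaged $L^1$ norm of the left side is at most
\[
C\|D\varphi\|_{2,J}\le C\|D\varphi\|_{1,J}^{1/3}\|D\varphi\|_{4,J}^{2/3}\le C\eta(\varphi)^{1/3}.
\]
Each term containing $T_l$ has averaged $L^1$ norm at most $C\sqrt s$, by H\"older's inequality with exponents $3$ and $3/2$. Dividing by $s$ and using \eqref{eq:cont} again gives \eqref{eq:rec}.

These identities hold separately for each $v$. So \eqref{eq:rec} remains valid if the operator applied to $\varphi^v$ depends on $v$, or is the identity at some sites. If $\eta(\varphi)\le C\epsilon^a$ with $a\le1$, take $i=\lceil J\epsilon^{2a/9}\rceil$. As $\Delta\le\epsilon$, we obtain $\eta(\psi)\le C\epsilon^{a/9}$. Start from $\eta(1)=0$ and repeat $m$ times. Each $\varphi^v$ is a combination of a bounded number of the resulting functions, with bounded coefficients, which completes the proof.
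\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Proposition \ref{prop:closure} controls the error after conditioning on slightly earlier data. The moving average will remove this conditioning.

Set $e_u=D_{u,u}\varphi=\pi_u(\varphi)-\nu_u(\varphi)$. By Lemma \ref{lem:ent} with $j=1$, the average of $\E e_u^2$ over $v$ and $J<u\le L$ is at most $C$. The left side of the theorem is therefore at most $C$, and we may assume $\delta^2\ge\Delta$. Put $j=\lceil\delta^2J\rceil$, so that $j\le J$, $j\Delta\le2\delta^2$ and $j/M\le2\delta$.

Fix $v$ and $2J<n\le L$. Define
\[
\bar e_n=\frac1M\sum_{u=n-M+1}^ne_u,\qquad G=\operatorname{sign}(\bar e_n),\qquad G_u=\E[G\mid\cF_u].
\]
For each $1\le i\le j$,
\begin{equation}\label{eq:split}
\E|\bar e_n|=\frac1M\sum_{u=n-M+1}^n\Big(\E[(G_u-G_{u-i})e_u]+\E[G_{u-i}e_u]\Big).
\end{equation}
The sequence $G_u$ is a martingale bounded by one. Orthogonality of its increments gives
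\[
\frac1M\sum_{u=n-M+1}^n\E(G_u-G_{u-i})^2\le\frac iM\le2\delta.
\]
By Cauchy--Schwarz, the first term in \eqref{eq:split} contributes at most $C\sqrt\delta$ to $\langle\E|\bar e_n|\rangle$.

For the second term, iterate \eqref{eq:drift}:
\[
|\E[G_{u-i}e_u]|\le\E|D_{u,u-i}\varphi|+\Delta\sum_{k=u-j}^{u-1}\E|D_{u,k}\cL\varphi+\theta_{u,k}|.
\]
Average over $1\le i\le j$, over $u$ and $n$, and over $v$. By Proposition \ref{prop:closure}, the result is at most
\[
C\|D\varphi\|_{1,j}+Cj\Delta\le C\frac Jj\|D\varphi\|_{1,J}+C\delta^2\le C\epsilon^c\delta^{-2}+C\delta^2.
\]
Thus $\langle\E|\bar e_n|\rangle\le C(\sqrt\delta+\epsilon^c\delta^{-2})$.

It remains to compare the exact filter with its own moving average. For $0\le i<M$,
\begin{align*}
\E(\pi_n(\varphi)-\pi_{n-i}(\varphi))^2
={}&\E\pi_n(\varphi)^2-\E\pi_{n-i}(\varphi)^2\\
&-2\E\big[\pi_{n-i}(\varphi)\big(\varphi(X_n)-\varphi(X_{n-i})\big)\big].
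\end{align*}
By It\^o's formula and (A2), the last term is at most $C\delta$ in absolute value. The first two telescope in $n$, and their average is at most $Ci/L\le C\delta$. Hence $\langle\E|\pi_n(\varphi)-\pi_{n-i}(\varphi)|\rangle\le C\sqrt\delta$. Averaging over $i$ completes the proof. \qed

\section{Proofs of Corollary \ref{cor:forget} and Theorem \ref{th:total}}\label{app:total}

In both proofs we take $\mu=\mathcal N(0,I)$ and $\nu_n=\widehat\pi_n$. Call $v$ \emph{interior} if $\varphi^v$ depends only on the block of $v$. Any other site is within a bounded distance of a block boundary, so such sites form a fraction at most $C\beta$.

\begin{proof}[Proof of Corollary \ref{cor:forget}]
Apply Theorem \ref{th:main} with window duration $\ell-1$, with $J=\ell$, and with $\cF_n=\sigma(Y_{[0,t_n]},X_{[0,t_0-1]})$. If the resulting $\epsilon$ exceeds one, the claim follows from (A2).

For interior $v$, the estimate $\bar\pi_n(\varphi^v)$ depends only on the increments of $Y$ in the block of $v$ over $[t_0,t_n]$. It is therefore $\mathcal H^v_{t_n}$-measurable. Also $\mathcal H^v_{t_n}\subset\cF_n$, because $t_n-\ell\le t_0-1$. Jensen's inequality gives
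\[
\E\big|\E[\varphi^v(X_n)\mid\mathcal H^v_{t_n}]-\bar\pi_n(\varphi^v)\big|\le\E|\pi_n(\varphi^v)-\bar\pi_n(\varphi^v)|,
\]
and likewise for $\widetilde{\mathcal H}$. By (A2), the other sites contribute at most $C\beta$, and the first three time units of the window contribute at most $C/\ell$. Integrating over shifts of $t_0$ in $[0,\Delta)$ gives the bound on every interval of length $\ell-1$ in $[\ell,\infty)$. Finally, cover $I$ by at most $2|I|/(\ell-1)$ such intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:total}]
By Lemma \ref{lem:ent} with $j=1$, the average of $\E\widehat\pi_n((\varphi^v)^2)$ is at most $C$. Clipping therefore costs at most $C\epsilon$, and setting the estimate to zero at non-interior sites costs at most $C\sqrt\beta$.

For the Monte Carlo error we use the truncation argument of \cite{cd}. Let $\omega_B$ be the density of the factor $\widehat\pi_n^B$ with respect to the law of a simulated path in block $B$. Put $\Lambda_B=\widehat\pi_n^B(\log\omega_B)$. Since $\log g(x,y)\le|\bar y|^2/(2\Delta)$,
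\[
\sum_B\Lambda_B\le\sum_{k=1}^n\frac{|\bar y_k|^2}{2\Delta}-\log\gamma_n.
\]
We have $\E\log p_n\ge0$, so $-\E\log\gamma_n\le r_n$. Hence \eqref{eq:regret} gives $\E\sum_B\Lambda_B\le CLd$.

Condition on the data, and let $|\phi|\le1/\epsilon$. Split the weights according to whether $\omega_B\le\sqrt N$. The first part is controlled by its variance. For the second, $\widehat\pi_n^B(\omega_B>\sqrt N)\le2(\Lambda_B+1)/\log N$ by Markov's inequality. Thus
\[
\E\Big|\frac1N\sum_{i=1}^N\omega_B^{(i)}\phi^{(i)}-\widehat\pi_n^B(\phi)\Big|
\le\frac1\epsilon\Big(N^{-1/4}+\frac{4(\Lambda_B+1)}{\log N}\Big).
\]
The same estimate for the constant function $1/\epsilon$ bounds the effect of self-normalization. Averaging over sites and data, the Monte Carlo error is at most $CLB_*/(\epsilon\log N)\le C\epsilon$. Taking moving averages and applying Theorem \ref{th:main} gives the first claim.

On a lattice, partition into boxes with sides at most $2R$ so that $\beta=\mathcal O(1/R)$. For a subset of $\mathbb Z^s$, some translate of the regular partition of side $R$ has this property, by averaging over translates. On a torus, cut each side longer than $2R$ into intervals with lengths between $R$ and $2R$. Take $\ell=J=R$. Then $\epsilon\asymp1/R$, and $\log N=\mathcal O(R^{s+4})$ suffices. Choose $R$ to be a sufficiently large power of $1/\alpha$.
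\end{proof}

\section{Proof of Theorem \ref{th:l96}}\label{app:l96}

Assumption (A1) is immediate. In this appendix constants depend only on the parameters listed in the theorem.

\subsection{Moments}

Fix a site, and let $|v|$ denote the distance to it around the ring. For $R\ge1$, set $w_v=e^{-|v|/R}$ and $\mathcal E_R(x)=\sum_vw_v(x^v)^2$. The quadratic part of the drift contributes
\[
2\sum_v(w_v-w_{v+1})x^{v-1}x^vx^{v+1}\le\frac CR\sum_vw_v|x^v|^3\le\frac CR\,\mathcal E_{2R}^{3/2}
\]
to $\cL\mathcal E_R$. The last step uses $\sum_va_v^{3/2}\le(\sum_va_v)^{3/2}$ for $a_v\ge0$, and $w_v^{2/3}\le e^{-|v|/(2R)}$. Since $\sum_vw_v\le3R$, the other terms contribute at most $-\mathcal E_R+CR$. Also $|\nabla\mathcal E_R|^2\le4\mathcal E_R$. Hence, for $p\ge2$,
\begin{equation}\label{eq:energy}
\cL\mathcal E_R^p\le p\,\mathcal E_R^{p-1}\Big(-\mathcal E_R+C(R+p)+\frac CR\,\mathcal E_{2R}^{3/2}\Big),
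\end{equation}
with $C$ independent of $p$.

With constant weights the cubic term vanishes, and $R$ is replaced by $d$. The usual stopping argument then gives non-explosion, finiteness of all moments, and
\[
\sup_t\big\||X(t)|^2\big\|_{L^p}\le C_0(d+p).
\]
Put $a(R,p)=\sup_t\|\mathcal E_R(X(t))\|_{L^p}$. Take expectations in \eqref{eq:energy}, apply H\"older's inequality, and use $\mathcal E_R(X(0))\le3K_0^2R$. Enlarging $C_0$, we find
\[
a(R,p)\le C_0(R+p)+\frac{C_0}R\,a(2R,3p/2)^{3/2}.
\]

We claim that $a(R,p)\le3C_0R$ whenever $R\ge\max\{p,(6C_0)^3\}$. For $R\ge d$, this follows from the bound with constant weights. If it holds for $(2R,3p/2)$, then
\[
a(R,p)\le2C_0R+C_0(6C_0)^{3/2}R^{1/2}\le3C_0R.
\]
The claim follows by downward induction over $R,2R,4R,\dots$. The fixed site was arbitrary, so $\|X^v(t)\|_{L^{2p}}^2\le Cp$ for all $p\ge2$, uniformly in $v,t,d$. These are sub-Gaussian moment bounds, and they imply (A2).

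\subsection{Observability}

Suppose that $z=x^0$ is a multiplier. We show that $(p,q,r,s)=(x^{-2},x^{-1},x^1,x^2)$ are multipliers. The relevant drifts are
\begin{gather*}
b^{-2}=x^{-3}(q-x^{-4})-p+F,\qquad b^{-1}=p(z-x^{-3})-q+F,\\
b^0=q(r-p)-z+F,\qquad b^1=z(s-q)-r+F,\qquad b^2=r(x^3-z)-s+F.
\end{gather*}
By \eqref{eq:c3}, $\mathfrak A$ contains $\mathsf B=[A_0,\cL]=\sigma^2\mathsf T-\psi$, where
\begin{align*}
\mathsf T&=q\,\partial_p+(2p-r)\partial_q+(s-2q)\partial_r-r\,\partial_s,\\
\psi&=\cL b^0=(r-p)b^{-1}+q(b^1-b^{-2})-b^0.
\end{align*}
Since $[\mathsf B,\phi]=\sigma^2\mathsf T\phi$, the set of multipliers is closed under $\mathsf T$.

\emph{Step 1: a sum of squares.} The operator $\mathsf T$ commutes with $\partial_z$. Therefore
\[
[A_0,\mathsf B]=-\sigma^2(\mathsf Tb^0+\partial_z\psi)=\sigma^2(Q-1),\qquad Q=3p^2-4pr+r^2+4q^2-2qs.
\]
So $Q$ is a multiplier. Expanding the gradient gives
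\[
|\nabla Q|^2=16Q+4\Sigma,\qquad\Sigma=p^2+q^2+r^2+s^2.
\]
By \eqref{eq:c1}, $\Sigma$ is a multiplier. By \eqref{eq:c1} again, the multipliers are closed under the Euler operator $\mathsf E=p\partial_p+q\partial_q+r\partial_r+s\partial_s$.

\emph{Step 2: a linear form.} We have $[\cL,\Sigma/2]=\sigma^2\mathsf E+\chi$, where
\[
\chi=pb^{-2}+qb^{-1}+rb^1+sb^2+2\sigma^2.
\]
Since $[\mathsf T,\mathsf E]=0$, the commutator of $\mathsf B$ with this operator is $\sigma^2\phi$, where $\phi=\mathsf T\chi+\mathsf E\psi$. Thus $\phi$ is a multiplier.

Grade polynomials by their degree in $(p,q,r,s)$. Both $\psi$ and $\chi$ have degree at most two. Their parts of degree one are
\[
\psi_1=F(r-p)+q\,x^{-3}x^{-4},\qquad\chi_1=F(p+q+r+s)-p\,x^{-3}x^{-4}.
\]
The operators $\mathsf T$ and $\mathsf E$ preserve the grading and annihilate degree zero. So $\phi=\phi_1+\phi_2$, with $\phi_2$ homogeneous of degree two and
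\[
\phi_1=\mathsf T\chi_1+\psi_1=F(p-q-r+s).
\]
Now $\phi_1=2\phi-\mathsf E\phi$ is a multiplier. As $F\ne0$, so is $\lambda=p-q-r+s$.

\emph{Step 3: the coordinates.} In the basis $(p,q,r,s)$, the multipliers $\lambda,\mathsf T\lambda,\mathsf T^2\lambda,\mathsf T^3\lambda$ are
\[
(1,-1,-1,1),\quad(-2,3,0,-1),\quad(6,-2,-2,0),\quad(-4,10,2,-2).
\]
Their determinant has absolute value $52$. Hence $p,q,r,s$ are multipliers.

These three steps express each neighbouring coordinate as a fixed noncommutative polynomial in $\cL$ and $z$, with coefficients depending only on $F$ and $\sigma$. By translation invariance they apply at every site. Starting from the nearest sensor and repeating them at most $G$ times, we reach any coordinate. Taking products and sums shows that $(\varphi^v)$ is observable at a depth independent of $d$ and $O$. The last assertion of the theorem follows from Theorem \ref{th:total}. \qed

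\begin{thebibliography}{99}\small
\bibitem{beskos} A. Beskos, D. Crisan and A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem{bc} R. W. Brockett and J. M. C. Clark. The geometry of the conditional density equation. In \emph{Analysis and Optimisation of Stochastic Systems}. Academic Press, 1980.
\bibitem{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{csw} X. Cheng, D. Sanz-Alonso and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
\bibitem{coc} J. M. C. Clark, D. L. Ocone and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Math. Control Signals Systems} 12, 1999.
\bibitem{dwt} J. de Wiljes and X. T. Tong. Analysis of a localised nonlinear ensemble Kalman Bucy filter with complete and accurate observations. \emph{Nonlinearity} 33, 2020.
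\bibitem{eam} A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.
\bibitem{bagged} E. L. Ionides, K. Asfaw, J. Park and A. A. King. Bagged filters for partially observed interacting systems. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{law} K. J. H. Law, D. Sanz-Alonso, A. Shukla and A. M. Stuart. Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators. \emph{Physica D} 325, 2016.
\bibitem{norris} J. Norris. Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es XX}, 1986.
\bibitem{rvh} P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{rvh2} P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{lag} H. Ruzayqat, A. Er-Raiy, A. Beskos, D. Crisan, A. Jasra and N. Kantas. A lagged particle filter for stable filtering of certain high-dimensional state-space models. arXiv:2110.00884, 2021.
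\bibitem{snyder} C. Snyder, T. Bengtsson, P. Bickel and J. Anderson. Obstacles to high-dimensional particle filtering. \emph{Mon. Weather Rev.} 136, 2008.
\bibitem{tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{vh} R. van Handel. Observability and nonlinear filtering. \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem{wong} W. S. Wong. On a new class of finite dimensional estimation algebras. \emph{Systems Control Lett.} 9, 1987.
\end{thebibliography}

\end{document}
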